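\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{assume}{\bf Assumption}[section]
\newtheorem{problem}{\bf Problem}

\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\ut}{\tilde{u}}
\DeclareMathOperator{\tr}{tr}

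\begin{document}

\title{Data-Driven Policy Iteration for Large-Population LQG Games Without Monotonicity or Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends Kleinman's policy iteration to discounted linear quadratic Gaussian (LQG) mean field games with arbitrary coupling matrices and multiplicative common noise. The game is transformed into a zero-sum game between the population and one deviating agent, which is convex-concave for every coupling. We assume an observable state cost and given stabilizing gains for the average and the error dynamics. If the nonsymmetric algebraic Riccati equation (ARE) has a solution that stabilizes both dynamics, the iteration converges to it from any such gains, monotonically and quadratically, and every iterate is stabilizing. Without this solvability condition, a regularized iteration still converges. As the regularization vanishes, it yields the least possible Nash error of the limiting game, and a square-integrable equilibrium whenever one exists. Under a rank condition, all iterates are determined by the exact second moments of one experiment, with no use of the model.
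\end{abstract}

\begin{IEEEkeywords}
Mean field game, nonsymmetric Riccati equation, policy iteration, common noise, integral reinforcement learning
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Mean field game (MFG) theory \cite{huang2007,lasry2007} replaces a game among many agents by one control problem and a consistency condition. In the linear quadratic case, these reduce to two Riccati equations \cite{bensoussan2016,huang2020}. A standard equation gives the gain on an agent's own state, and a nonsymmetric one gives the gain on the mean field.

The standard equation can be solved by the policy iteration of Kleinman \cite{kleinman1968}. It starts from any stabilizing gain, keeps the loop stable, decreases the value matrix, and converges quadratically. These properties underlie integral reinforcement learning (IRL), which carries out each step from measured trajectories \cite{vrabie2009,jiang2012}. For nonsymmetric equations, monotone convergence of Newton's method is known under an $M$-matrix sign pattern \cite{guo2000}, which games do not have in general. Convergence proofs for learning in MFGs typically require a contractive best response map \cite{fu2020,zaman2023} or a monotone coupling \cite{perrin2020}. Another approach, on a finite horizon, modifies the game by adding a common noise \cite{delarue2021}.

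IRL was applied to continuous-time LQG games in \cite{xu2023}, for uncoupled dynamics, and to heterogeneous populations on networks in \cite{zhu2026}. Our starting point is the work of Xu, Chen, Wang and Shen \cite{xu2025}, who allow a coupling matrix $G$ in the dynamics and a coupling matrix $\Gamma$ in the cost. They observe that the difference of two agents and the population average obey separate linear systems. From a function that is bilinear in these two states, they derive an IRL method for the nonsymmetric equation when $G$ and $\Gamma$ are multiples of the identity. For all other couplings they identify the model and solve the equation directly. This leaves open whether a general LQG game admits a policy iteration with Kleinman's guarantees.

This paper shows that it does. We take the average and the error together as the state of a zero-sum game, whose payoff is the amount that one agent saves by leaving the population's strategy. This payoff is concave in the deviation and \emph{affine} in the population's input, whatever the coupling. During learning, the population is allowed to feed back on the deviator's state. That feedback is inactive when nobody deviates, but it makes policy improvement monotone. Assuming throughout an observable state cost and given stabilizing gains for the two systems, we obtain the following results.

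1) If the nonsymmetric ARE has a solution that stabilizes both systems, the iteration converges to it globally, monotonically and quadratically (Theorem \ref{thm:main}). For the model of \cite{xu2025}, this hypothesis is exactly the solvability condition assumed there. No symmetry, monotonicity or smallness of $G$ and $\Gamma$ is needed.

2) The solvability condition can be removed. A regularized iteration converges for every coupling, with a number of outer steps polynomial in the inverse of the regularization weight. As the weight tends to zero, it gives the least Nash error of the limiting game, characterizes the existence of a square-integrable equilibrium, and selects one when there are several (Theorem \ref{thm:all}).

3) Under a rank condition, every iterate is computed from the second moments of a single experiment with $N\geq2$ agents (Theorem \ref{thm:data}).

All three results allow multiplicative common noise. The ARE then has no $2n\times2n$ Hamiltonian matrix, so identification followed by an invariant subspace computation is not available. For this case we know of no earlier method with such a guarantee, even when the model is given.

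Several ingredients are classical. The payoff is the function of Nikaid\^o and Isoda \cite{nikaido1955}; a different optimization formulation of MFGs is given in \cite{guo2024}. The two-loop iteration has the form introduced by Hoffman and Karp \cite{hoffman1966} and used in $H_\infty$ control \cite{abu2006,zhang2021}. The $H_\infty$ results require a nonnegative state weight and an initial gain that meets the attenuation level. Here the state weight is indefinite and the initial gains only stabilize. The off-policy regression follows \cite{jiang2012}. Our convergence rates refer to exact moments and converged inner loops; Remark \ref{rem:finite} treats finite computations.

Sec. \ref{sec2} formulates the problem. Sec. \ref{sec3} develops the iteration and its data-driven form. Sec. \ref{sec4} removes the solvability condition. Sec. \ref{sec5} gives two examples, and Sec. \ref{sec6} concludes.

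{\bf Notation:} $|\cdot|$ is the Euclidean or spectral norm, and $|y|_Q^2=y^\T Qy$. $\mathbb{S}^n$ is the set of symmetric $n\times n$ matrices with the semidefinite order. For processes, $\langle y,z\rangle=\E\int_0^\infty e^{-\rho t}y^\T z\,\dd t$, $\|y\|^2=\langle y,y\rangle$ and $\|y\|_Q^2=\langle y,Qy\rangle$. The positive constants $c$ and $c'$ may change from line to line.

\section{Problem formulation}\label{sec2}
Consider $N\geq2$ agents with states $x_i\in\mathbb{R}^n$, inputs $u_i\in\mathbb{R}^m$, and dynamics
\begin{equation}\label{sys}
\begin{aligned}
\dd x_i={}&(Ax_i+Gx_{(N)}+Bu_i)\dd t+D\dd w_i\\
&+(A_0x_i+G_0x_{(N)})\dd w_0,
\end{aligned}
\end{equation}
where the subscript $(N)$ denotes the average over agents. The initial states are i.i.d.\ with mean $\xb_0$ and finite second moment. The standard Brownian motions $w_0,\dots,w_N$ are independent of each other and of the initial states, and $w_0$ is scalar. Agent $i$ minimizes
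\begin{equation}\label{cost}
J_i=\|x_i-\Gamma x_{(N)}\|_Q^2+\|u_i\|_R^2,
\end{equation}
where $\rho>0$, $Q\geq0$ and $R>0$. The cost parameters are known and the matrices in (\ref{sys}) are not. The model of \cite{xu2025} is the case $A_0=G_0=0$.

\begin{definition}
A deviation of agent $i$ is admissible if it is progressively measurable with respect to all initial states and noises, and if it and all states have finite norm while the other agents keep their policies. The \emph{Nash error} of a set of policies is the supremum of the cost reductions that one agent can obtain in this way. The policies form an $\varepsilon$-Nash equilibrium if this error is at most $\varepsilon$.
\end{definition}

Let $\bar A=A+G$ and $\bar A_0=A_0+G_0$. As in \cite{xu2025}, we use the \emph{average system} and the \emph{error system}
\begin{align}
\dd\xb&=(\bar A\xb+B\ub)\dd t+\bar A_0\xb\,\dd w_0,\label{avg}\\
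\dd\xt&=(A\xt+B\ut)\dd t+A_0\xt\,\dd w_0.\label{err}
\end{align}
A system $\dd y=My\,\dd t+M_0y\,\dd w_0$ is called \emph{stable} if $\|y\|<\infty$ for every initial point. For $M_0=0$, this means that $M-\frac\rho2I$ is Hurwitz. A gain $K$ stabilizes a system if the feedback $u=-Ky$ makes it stable. We use the following facts from mean-square stability theory \cite{damm2004}. Stability is an open condition. The Lyapunov operator of a stable system is invertible. If forcing terms $f$ are added to its drift and diffusion, then
\begin{equation}\label{stab}
\|y\|^2\leq c\,(\E|y(0)|^2+\|f\|^2),
\end{equation}
with $c$ locally uniform in $(M,M_0)$.

With $S=BR^{-1}B^\T$ and $C=Q-Q\Gamma$, the two AREs are
\begin{align}
\rho P_{11}={}&P_{11}A+A^\T P_{11}+A_0^\T P_{11}A_0\notag\\&-P_{11}SP_{11}+Q,\label{are1}\\
\rho P_{12}={}&P_{12}\bar A+A^\T P_{12}+A_0^\T P_{12}\bar A_0\notag\\&-P_{12}SP_{12}+C.\label{are2}
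\end{align}
We refer to two conditions.
\begin{enumerate}
\item[(A1)] The pair $(A,Q^{1/2})$ is observable. A gain $K_1^0$ stabilizing (\ref{err}) and a gain $K_2^0$ stabilizing (\ref{avg}) are given.
\item[(A2)] Equation (\ref{are2}) has a solution $P_{12}^*$ such that $K_2^*=R^{-1}B^\T P_{12}^*$ stabilizes (\ref{avg}) and $L^*=R^{-1}B^\T(P_{12}^*)^\T$ stabilizes (\ref{err}).
\end{enumerate}

\begin{remark}
If $A_0=G_0=0$, a solution of (\ref{are2}) makes the Hamiltonian matrix block triangular, with diagonal blocks $\bar A-\frac\rho2I-BK_2^*$ and $-(A-\frac\rho2I-BL^*)^\T$. Hence (A2) is the splitting and graph subspace condition of \cite{huang2020,xu2025}. A similar pair of mean-square conditions is used for regime-switching economic models in \cite{cho2016}.
\end{remark}

\begin{proposition}[\cite{kleinman1968,zhang2004}]
Under (A1), equation (\ref{are1}) has a unique solution $P_{11}^*\in\mathbb{S}^n$ such that $K_1^*=R^{-1}B^\T P_{11}^*$ stabilizes (\ref{err}).
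\end{proposition}

Let $\cT_a(\xb_0)$ be the set of finite-norm solutions $p=(\xb,\ub)$ of (\ref{avg}) that start at $\xb_0$ and are progressively measurable with respect to $w_0$. Define the set $\cT_e(\xt_0)$ of solutions $q=(\xt,\ut)$ of (\ref{err}) in the same way. Under (A1), both are nonempty closed affine subspaces of a Hilbert space. Put
\begin{equation*}
b(q,p)=\langle\xt,C\xb\rangle+\langle\ut,R\ub\rangle,\quad
\mu(q)=\|\xt\|_Q^2+\|\ut\|_R^2 .
\end{equation*}
Given the past at time $t$, the conditional mean of $q$ obeys (\ref{err}) without noise. Observability and Jensen's inequality therefore give $\E|\xt(t)|^2\leq c\,\E\int_t^{t+1}(|\xt|_Q^2+|\ut|_R^2)\dd s$. Integrating against $e^{-\rho t}$, we obtain
\begin{equation}\label{obs}
\|q\|^2\leq c\,\mu(q).
\end{equation}

Suppose that an infinite population has mean state and input $p$, conditionally on $w_0$. An agent who adds $q\in\cT_e(0)$ to its own trajectory reduces its cost by $-2b(q,p)-\mu(q)$. We thus define the \emph{exploitability}
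\begin{equation}\label{expl}
\cE(p)=\max_{q\in\cT_e(0)}\{-2b(q,p)-\mu(q)\}.
\end{equation}
Equivalently, $\cE(p)=\sup_{q\neq0}b(q,p)^2/\mu(q)$, so $\sqrt{\cE}$ is a continuous seminorm. A \emph{mean field equilibrium} is an element $p\in\cT_a(\xb_0)$ with $\cE(p)=0$. The next result identifies $\cE$ as the limiting Nash error.

\begin{proposition}\label{prop:nash}
Assume (A1), let $p\in\cT_a(\xb_0)$, and let $K$ stabilize (\ref{avg}). The Nash error of the policies
\begin{equation}\label{policy}
u_i=\ub-K_1^*(x_i-x_{(N)})-K(x_{(N)}-\xb)
\end{equation}
is $\cE(p)+O(N^{-1/2})$. The remainder is uniform for bounded $p$ and for $K$ in a compact set of stabilizing gains.
\end{proposition}

The proof is given in Appendix \ref{app:nash}. If $\ub=-K\xb$, then (\ref{policy}) is a static feedback of $x_i$ and $x_{(N)}$. If $K_1^*$ stabilizes (\ref{avg}), the choice $K=K_1^*$ removes $x_{(N)}$ and gives policies of the decentralized form used in \cite{xu2025}.

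\begin{problem}\label{prob}
For arbitrary $G$, $G_0$ and $\Gamma$, construct a policy iteration that can be run from data, uses only stabilizing policies, and finds a mean field equilibrium if there is one.
\end{problem}

\section{Data-driven policy iteration for general couplings}\label{sec3}
We first transform the game. We then analyze the iteration with the model known, and finally express each step through data.

\subsection{System transformation}
Let $\xi=[\xb^\T,\xt^\T]^\T$, and let $v=\ub+\ut$ be the input of the deviator. Then (\ref{avg})--(\ref{err}) become
\begin{equation}\label{dbl}
\dd\xi=(\bA\xi+\bB_1\ub+\bB_2v)\dd t+\bA_0\xi\,\dd w_0,
\end{equation}
where $\bA=\mathrm{diag}(\bar A,A)$ and $\bA_0=\mathrm{diag}(\bar A_0,A_0)$. The input matrices and the state weight are
\begin{equation*}
\bB_1=\begin{bmatrix}B\\-B\end{bmatrix},\quad
\bB_2=\begin{bmatrix}0\\B\end{bmatrix},\quad
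\bQ=\begin{bmatrix}\delta I&-C^\T\\-C&-Q\end{bmatrix}.
\end{equation*}
The weight $\delta\in[0,1]$ is zero in Theorem \ref{thm:main} and positive in Sec. \ref{sec4}. For $\tau=(p,q)$ in $\cT(\xi_0)=\cT_a(\xb_0)\times\cT_e(\xt_0)$, define
\begin{equation}\label{payoff}
\begin{aligned}
\Psi(\tau)&=\langle\xi,\bQ\xi\rangle+\|\ub\|_R^2-\|v\|_R^2\\
&=\delta\|\xb\|^2-2b(q,p)-\mu(q).
\end{aligned}
\end{equation}
The population minimizes $\Psi$ and the deviator maximizes it. The first line separates the inputs $\ub$ and $v$, and will define the algorithm. The second is convex in $p$ and concave in $q$, and will give its convergence.

Partition $X\in\mathbb{S}^{2n}$ as $X=\left[\begin{smallmatrix}Y&-P^\T\\-P&-W\end{smallmatrix}\right]$, and set
\begin{equation}\label{gains}
\begin{aligned}
\kappa(X)&=R^{-1}\bB_1^\T X=R^{-1}B^\T[\,Y+P,\ W-P^\T\,],\\
\lambda(X)&=-R^{-1}\bB_2^\T X=R^{-1}B^\T[\,P,\ W\,].
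\end{aligned}
\end{equation}
The discounted drift of $\xi^\T X\xi$ is
\begin{equation*}
\begin{aligned}
g(X;\xi,\ub,v)={}&2\xi^\T X(\bA\xi+\bB_1\ub+\bB_2v)\\
&+\xi^\T(\bA_0^\T X\bA_0-\rho X)\xi .
\end{aligned}
\end{equation*}
Let $h=g+\xi^\T\bQ\xi+|\ub|_R^2-|v|_R^2$. Completing squares gives
\begin{equation}\label{square}
\begin{aligned}
h(X;\xi,\ub,v)={}&\xi^\T\cR(X)\xi+|\ub+\kappa(X)\xi|_R^2\\
&-|v+\lambda(X)\xi|_R^2,
\end{aligned}
\end{equation}
where
\begin{equation*}
\begin{aligned}
\cR(X)={}&\bA^\T X+X\bA+\bA_0^\T X\bA_0-\rho X+\bQ\\
&-\kappa(X)^\T R\kappa(X)+\lambda(X)^\T R\lambda(X).
\end{aligned}
\end{equation*}
For $\tau\in\cT(\xi_0)$, the function $e^{-\rho t}\E|\xi(t)|^2$ is integrable, so it tends to zero along a sequence of times. It\^o's formula then yields, for every $X\in\mathbb{S}^{2n}$,
\begin{equation}\label{ito}
\Psi(\tau)=\xi_0^\T X\xi_0+\E\int_0^\infty e^{-\rho t}h(X;\xi,\ub,v)\,\dd t .
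\end{equation}

\subsection{Model-based policy iteration}
A pair $(\bK,\bL)$ of $m\times2n$ matrices is \emph{stabilizing} if $\ub=-\bK\xi$ and $v=-\bL\xi$ make (\ref{dbl}) stable. Its value $V(\bK,\bL)$ is then the unique $X\in\mathbb{S}^{2n}$ that solves the Lyapunov equation
\begin{equation}\label{eval}
h(X;\xi,-\bK\xi,-\bL\xi)=0\quad\text{for all }\xi .
\end{equation}
Start from $\bK^0=[K_2^0,\,0]$. For $k=0,1,\dots$, run the inner loop
\begin{equation}\label{inner}
\begin{aligned}
&\bL^{k,0}=\bK^k+[\,0,\ K_1^0\,],\\
&X^{k,j}=V(\bK^k,\bL^{k,j}),\quad \bL^{k,j+1}=\lambda(X^{k,j}),
\end{aligned}
\end{equation}
and then make the outer step
\begin{equation}\label{outer}
X^k=\lim_{j\to\infty}X^{k,j},\quad \bK^{k+1}=\kappa(X^k).
\end{equation}
Thus the deviator always begins by copying the population and correcting its own error with $K_1^0$. Write $\bL^k=\lambda(X^k)$ and $\Delta^k=\bK^{k+1}-\bK^k$. Let $Y^k,P^k,W^k$ be the blocks of $X^k$, and let $K_2^k$ be the first block of $\bK^k$.

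The first lemma does not require an equilibrium to exist.

\begin{lemma}\label{lem:mono}
Assume (A1). For all $k,j\geq0$, the following hold:
\begin{enumerate}
\item[1)] $(\bK^k,\bL^{k,j})$ and $(\bK^k,\bL^k)$ are stabilizing, and $K_2^k$ stabilizes (\ref{avg});
\item[2)] $X^{k,j}$ increases to $X^k$, and the convergence is quadratic;
\item[3)] $X^{k+1}\leq X^k$, $Y^k\geq0$, and $W^0=P_{11}^*$;
\item[4)] for all $(\xi,\ub,v)$,
\begin{equation}\label{key}
\begin{aligned}
h(X^k;\xi,\ub,v)={}&|\ub+\bK^{k+1}\xi|_R^2-|\Delta^k\xi|_R^2\\
&-|v+\bL^k\xi|_R^2 .
\end{aligned}
\end{equation}
\end{enumerate}
Consequently, by (\ref{ito}),
\begin{equation}\label{max}
\xi_0^\T X^k\xi_0=\max\{\Psi(\tau):\tau\in\cT(\xi_0),\ \ub=-\bK^k\xi\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a stability test.} Let $(\hat\bK,\hat\bL)$ be stabilizing, and let $\xi$ be a solution under another pair $(\bK,\bL)$. Suppose that, along this solution, some $Z\in\mathbb{S}^{2n}$ satisfies $\xi^\T Z\xi\geq0$ and
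\begin{equation}\label{test}
\begin{aligned}
&g(Z;\xi,-\bK\xi,-\bL\xi)\\
&\quad\leq-|(\bK-\hat\bK)\xi|_R^2-|(\bL-\hat\bL)\xi|_R^2 .
\end{aligned}
\end{equation}
Apply It\^o's formula on $[0,t]$, drop the terminal term, and let $t\to\infty$. This gives
\begin{equation*}
\|(\bK-\hat\bK)\xi\|_R^2+\|(\bL-\hat\bL)\xi\|_R^2\leq\xi_0^\T Z\xi_0 .
\end{equation*}
Hence $\xi$ solves the stable loop of $(\hat\bK,\hat\bL)$ with a forcing of finite norm. By (\ref{stab}), $\|\xi\|^2\leq c'(1+|Z|)|\xi_0|^2$, where $c'$ does not depend on $(\bK,\bL)$.

\emph{Step 2: the inner loop.} Fix $k$. Suppose that $(\bK^k,\bL^{k,0})$ is stabilizing, and that there are a matrix $\hat X$ and a stabilizing pair $(\hat\bK,\hat\bL)$ such that, for all $\xi$ and $v$,
\begin{equation}\label{cert}
h(\hat X;\xi,-\bK^k\xi,v)=-|(\bK^k-\hat\bK)\xi|_R^2-|v+\hat\bL\xi|_R^2 .
\end{equation}
If $(\bK^k,\bL^{k,j})$ is stabilizing, then (\ref{ito}) and (\ref{cert}) give $X^{k,j}\leq\hat X$. Moreover, (\ref{square}) and (\ref{eval}) give
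\begin{equation}\label{innerid}
\begin{aligned}
h(X^{k,j};\xi,-\bK^k\xi,v)={}&|(\bL^{k,j+1}-\bL^{k,j})\xi|_R^2\\
&-|v+\bL^{k,j+1}\xi|_R^2 .
\end{aligned}
\end{equation}
Subtract (\ref{innerid}) from (\ref{cert}) at $v=-\bL^{k,j+1}\xi$. We obtain (\ref{test}) for the pair $(\bK^k,\bL^{k,j+1})$ with $Z=\hat X-X^{k,j}\geq0$, so this pair is stabilizing. Integrating (\ref{innerid}) along its loop shows that $X^{k,j+1}\geq X^{k,j}$.

By induction, $X^{k,j}$ increases to a limit $X^k\leq\hat X$, and (\ref{innerid}) becomes
\begin{equation}\label{innerare}
h(X^k;\xi,-\bK^k\xi,v)=-|v+\bL^k\xi|_R^2 .
\end{equation}
The same subtraction shows that $(\bK^k,\bL^k)$ is stabilizing. Comparing (\ref{innerare}) with (\ref{square}) gives $\cR(X^k)=-(\Delta^k)^\T R\Delta^k$, which is (\ref{key}). Finally, integrate (\ref{innerare}) along the loop of $(\bK^k,\bL^{k,j+1})$:
\begin{equation*}
\xi_0^\T(X^k-X^{k,j+1})\xi_0=\|\lambda(X^k-X^{k,j})\xi\|_R^2 .
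\end{equation*}
Step 1 bounds $\|\xi\|/|\xi_0|$ uniformly in $j$, so the convergence is quadratic.

It remains to verify the hypotheses of Step 2 for every $k$. The pair $(\bK^k,\bL^{k,0})$ produces $\ut=-K_1^0\xt$. By (\ref{stab}), it is stabilizing as soon as $K_2^k$ stabilizes (\ref{avg}).

\emph{Step 3: the case $k=0$.} The gain $K_2^0$ stabilizes (\ref{avg}) by (A1). Let $p$ be generated by $\ub=-K_2^0\xb$, and let $q$ be generated by $\ut=-K_1^*\xt$. Define the blocks of $\hat X$ by $\hat W=P_{11}^*$ and
\begin{equation*}
\xt_0^\T\hat P\xb_0=b(q,p),\quad
\xb_0^\T\hat Y\xb_0=\delta\|\xb\|^2+\|F\xb\|_R^2,
\end{equation*}
where $F=R^{-1}B^\T\hat P-K_2^0$. With $A_1=A-BK_1^*$ and $A_2=\bar A-BK_2^0$, these matrices satisfy
\begin{align*}
\rho\hat P&=A_1^\T\hat P+\hat PA_2+A_0^\T\hat P\bar A_0+C+(K_1^*)^\T RK_2^0,\\
\rho\hat Y&=A_2^\T\hat Y+\hat YA_2+\bar A_0^\T\hat Y\bar A_0+\delta I+F^\T RF .
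\end{align*}
Substituting these equations and (\ref{are1}) into $h$ gives
\begin{equation*}
h(\hat X;\xi,-\bK^0\xi,v)=-|\ut+F\xb+K_1^*\xt|_R^2,
\end{equation*}
where $\ut=v+K_2^0\xb$. This is (\ref{cert}) with $\hat\bK=\bK^0$ and $\hat\bL=\lambda(\hat X)$. Under this pair, $\xb$ is autonomous and stable, and $\xt$ obeys the stable loop of $K_1^*$ forced by $\xb$. The pair is therefore stabilizing. Both $X^0$ and $\hat X$ represent the maximum in (\ref{max}), so $X^0=\hat X$ and $W^0=P_{11}^*$.

\emph{Step 4: from $k$ to $k+1$.} Setting $\ub=-\bK^{k+1}\xi$ in (\ref{key}) gives (\ref{cert}) at stage $k+1$, with $\hat X=X^k$ and $(\hat\bK,\hat\bL)=(\bK^k,\bL^k)$.

Start the loop of $(\bK^k,\bL^{k,0})$ from $\xt_0=0$. Then $\xt\equiv0$ and $v=\ub$, so the payoff is $\delta\|\xb\|^2\geq0$. By (\ref{max}), $Y^k\geq0$.

Now start the loop of $(\bK^{k+1},\bL^{k+1,0})$ from $\xt_0=0$. Again $\xt\equiv0$ and $v=\ub$. Along this solution, $\xi^\T X^k\xi=\xb^\T Y^k\xb\geq0$ and $g=h-\delta|\xb|^2\leq h$. Thus (\ref{key}) gives (\ref{test}) with $Z=X^k$, and $\|\xb\|<\infty$ for every $\xb_0$. This says that $K_2^{k+1}$ stabilizes (\ref{avg}). Step 2 now applies at stage $k+1$ and gives $X^{k+1}\leq X^k$.
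\end{IEEEproof}

To bound the sequence from below, we use the second line of (\ref{payoff}). On the Hilbert space $\cT(0)$, write $\Psi(\tau)=\langle\tau,\mathsf H\tau\rangle$ with
\begin{equation*}
\mathsf H=\begin{bmatrix}\mathsf D&-\mathsf T^*\\-\mathsf T&-\mathsf M\end{bmatrix},
\end{equation*}
where the bounded operators $\mathsf D$, $\mathsf T$ and $\mathsf M$ represent $\delta\|\xb\|^2$, $b$ and $\mu$. Let $\sigma$ be the largest number in $[0,1]$ such that
\begin{equation}\label{sigma}
\cE(p)+\delta\|\xb\|^2\geq\sigma\|p\|^2\quad\text{for all }p\in\cT_a(0).
\end{equation}
In the next lemma and in Sec. \ref{sec4}, $c$ depends only on the dimensions, $\rho$, the norms of the coefficients, of $R^{-1}$ and of the initial gains, the constant in (\ref{obs}), and the constants in (\ref{stab}) for $K_1^0$ and $K_2^0$.

\begin{lemma}\label{lem:conv}
Assume (A1) and $\sigma>0$. Then $\Psi$ has a unique saddle point $\tau^*$ in $\cT(\xi_0)$, with value $\xi_0^\T X^*\xi_0$ for some $X^*\in\mathbb{S}^{2n}$. For all $k$, we have $X^k\geq X^*$ and
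\begin{align}
\tr(X^{k+1}-X^*)&\leq(1-\sigma^6/c)\tr(X^k-X^*),\label{lin}\\
|X^{k+1}-X^*|&\leq c'|X^k-X^*|^2,\label{quad}
\end{align}
with $c'$ independent of $k$. Moreover, $|X^0-X^*|\leq c/\sigma$ and $\cR(X^*)=0$. The pair $(\kappa(X^*),\lambda(X^*))$ is stabilizing and generates $\tau^*$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: the saddle point.} By (\ref{obs}), $\mathsf M\geq I/c$. The Schur complement $\mathsf D+\mathsf T^*\mathsf M^{-1}\mathsf T$ represents the left side of (\ref{sigma}). Hence $\mathsf H$ has an inverse of norm at most $c/\sigma$. The initial gains provide a point of $\cT(\xi_0)$ that is linear in $\xi_0$ and has norm at most $c|\xi_0|$. Expanding $\Psi$ about it, we find a unique critical point $\tau^*=(p^*,q^*)$, linear in $\xi_0$, with
\begin{equation*}
\|\tau^*\|\leq c|\xi_0|/\sigma,\qquad|\Psi(\tau^*)|\leq c|\xi_0|^2/\sigma .
\end{equation*}
It is a saddle point because $\Psi$ is convex in $p$ and concave in $q$.

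\emph{Step 2: the lower bound.} Keep $q=q^*$ fixed, and let $p$ solve (\ref{avg}) with $\ub=-\bK^k\xi$. This is the stable loop of $K_2^k$ forced by $\xt^*$, so $p\in\cT_a(\xb_0)$. By (\ref{max}),
\begin{equation*}
\xi_0^\T X^k\xi_0\geq\Psi(p,q^*)\geq\Psi(p^*,q^*).
\end{equation*}
Thus $X^*\leq X^k\leq X^0$. Also $X^0\leq cI$, by (\ref{max}) and (\ref{obs}). It follows that $|X^k-X^*|$, $|\bK^k|$ and $|\bL^k|$ are at most $c/\sigma$.

\emph{Step 3: the error is bounded by the step.} Let $\tau^k\in\cT(\xi_0)$ be generated by $(\bK^k,\bL^k)$, with state $\xi^k$. By (\ref{ito}) and (\ref{key}), every $\tau\in\cT(\xi_0)$ satisfies
\begin{equation*}
\begin{aligned}
\Psi(\tau)={}&\xi_0^\T X^k\xi_0+\|\ub+\bK^k\xi\|_R^2-\|v+\bL^k\xi\|_R^2\\
&+2\langle\ub+\bK^k\xi,R\Delta^k\xi\rangle .
\end{aligned}
\end{equation*}
Differentiate at $\tau^k$ in a direction $\tau'\in\cT(0)$. Since $\tau^*$ is critical,
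\begin{equation*}
\langle\tau',\mathsf H(\tau^k-\tau^*)\rangle=\langle\ub'+\bK^k\xi',R\Delta^k\xi^k\rangle .
\end{equation*}
Therefore $\|\mathsf H(\tau^k-\tau^*)\|\leq c\sigma^{-1}|\Delta^k|\,\|\tau^k\|$ and
\begin{equation}\label{traj}
\|\tau^k-\tau^*\|\leq c_1\sigma^{-2}|\Delta^k|\,\|\tau^k\|,
\end{equation}
where $c_1$ is a constant of the same kind as $c$. If $c_1\sigma^{-2}|\Delta^k|\leq\frac12$, then $\|\tau^k\|\leq2\|\tau^*\|$, and
\begin{equation}\label{errb}
\begin{aligned}
\xi_0^\T(X^k-X^*)\xi_0&=\langle\tau^k-\tau^*,\mathsf H(\tau^k-\tau^*)\rangle\\
&\leq c\sigma^{-5}|\Delta^k|^2|\xi_0|^2 .
\end{aligned}
\end{equation}
Otherwise $|\Delta^k|>\sigma^2/(2c_1)$, and the same bound follows from $|X^k-X^*|\leq c/\sigma$.

\emph{Step 4: the step is bounded by the decrease.} Let $\bA_c=\bA-\bB_1\bK^{k+1}-\bB_2\bL^{k+1}$. Then $|\bA_c|\leq c/\sigma$ and $\E\xi^{k+1}(t)=e^{\bA_ct}\xi_0$. Integrating (\ref{key}) along $\tau^{k+1}$ and using Jensen's inequality,
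\begin{equation*}
\xi_0^\T(X^k-X^{k+1})\xi_0\geq\int_0^\infty e^{-\rho t}|\Delta^ke^{\bA_ct}\xi_0|_R^2\,\dd t .
\end{equation*}
Sum over an orthonormal basis, and use $|\Delta^ke^{\bA_ct}|\geq e^{-|\bA_c|t}|\Delta^k|$. This gives $\tr(X^k-X^{k+1})\geq\sigma|\Delta^k|^2/c$. Together with (\ref{errb}), it proves (\ref{lin}).

\emph{Step 5: the limit.} Now $X^k\to X^*$ and $\Delta^k\to0$, so $\cR(X^*)=0$. By (\ref{traj}), $\tau^k\to\tau^*$. Hence $\tau^*$ obeys the feedback $(\kappa(X^*),\lambda(X^*))$, and this pair is stabilizing. Applying (\ref{square}) and (\ref{ito}) with $X^*$ along $\tau^{k+1}$ gives
\begin{equation*}
\xi_0^\T(X^{k+1}-X^*)\xi_0\leq\|\kappa(X^k-X^*)\xi^{k+1}\|_R^2 .
\end{equation*}
The linear maps $\xi_0\mapsto\tau^k$ converge and are therefore uniformly bounded. This proves (\ref{quad}).
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
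Assume (A1) and (A2), and let $\delta=0$. For any initial gains as in (A1), the iteration (\ref{inner})--(\ref{outer}) uses only stabilizing pairs and has the following properties:
\begin{enumerate}
\item[1)] the second block of $\bL^0$ is $K_1^*$;
\item[2)] $X^k$ decreases to a limit $X^*$ at the rates (\ref{lin})--(\ref{quad}), with $\sigma>0$, and
\begin{equation*}
Y^k\to0,\qquad P^k\to P_{12}^*,\qquad K_2^k\to K_2^*;
\end{equation*}
\item[3)] $\ub=-K_2^*\xb$ is the unique mean field equilibrium, and
\begin{equation}\label{final}
u_i=-K_1^*x_i-(K_2^k-K_1^*)x_{(N)},\quad1\leq i\leq N,
\end{equation}
is an $\varepsilon$-Nash equilibrium with $\varepsilon=c'(|K_2^k-K_2^*|^2+N^{-1/2})$, where $c'$ is independent of $k$ and $N$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Stability and property 1) follow from Lemma \ref{lem:mono} and (\ref{gains}). Apply It\^o's formula to $e^{-\rho t}\xt^\T P_{12}^*\xb$, the bilinear function of \cite{xu2025}, and use (\ref{are2}). For $(p,q)\in\cT(\xi_0)$ this gives
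\begin{equation}\label{factor}
b(q,p)=\xt_0^\T P_{12}^*\xb_0+\langle\ut+L^*\xt,R(\ub+K_2^*\xb)\rangle .
\end{equation}
By (A2) and (\ref{stab}), the maps $p\mapsto\ub+K_2^*\xb$ and $q\mapsto\ut+L^*\xt$ are isomorphisms from $\cT_a(0)$ and $\cT_e(0)$ onto the space of finite-norm inputs. Hence $\mathsf T$ is invertible and $\sigma>0$, so Lemma \ref{lem:conv} applies.

By (\ref{factor}), stationarity of $\Psi$ in $p$ forces $\ut^*=-L^*\xt^*$. The saddle value is thus $-2\xt_0^\T P_{12}^*\xb_0-\mu(q^*)$, where $q^*$ depends on $\xt_0$ only. Consequently $X^*$ has blocks $Y^*=0$ and $P^*=P_{12}^*$. Since $K_2^{k+1}=R^{-1}B^\T(Y^k+P^k)$, property 2) follows.

By (\ref{factor}), $\cE(p)$ lies between two positive multiples of $\|\ub+K_2^*\xb\|^2$. This identifies the equilibrium. The gains $K_2^k$ and their limit form a compact set of stabilizing gains, so the trajectory generated by $\ub=-K_2^k\xb$ has $\cE(p)\leq c'|K_2^k-K_2^*|^2$. Proposition \ref{prop:nash} with $K=K_2^k$ completes the proof.
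\end{IEEEproof}

\begin{remark}
Under (A1), condition (A2) is equivalent to the invertibility of $\mathsf T$. The latter says that the equilibrium exists and is unique after any finite-norm linear term is added to the cost. One implication was shown above. Conversely, let $\mathsf T$ be invertible and $\delta=0$. Then $\sigma>0$ and $\min\cE=0$ for every $\xb_0$, so $Y^*=0$. The lower left block of $\cR(X^*)=0$ is then (\ref{are2}) for $P^*$. By (\ref{gains}), the stable limiting loop has $\ut=-R^{-1}B^\T(P^*)^\T\xt$, and it has $\ub=-R^{-1}B^\T P^*\xb$ when $\xt=0$. This is (A2). Without common noise, such equivalences are classical \cite{abou2003}.
\end{remark}

\subsection{Data-based off-policy implementation}
Apply probing inputs with finite second moments to (\ref{sys}), and record
\begin{equation*}
\xi=\begin{bmatrix}x_{(N)}\\x_1-x_2\end{bmatrix},\qquad
\omega=\begin{bmatrix}u_{(N)}\\u_{(N)}+u_1-u_2\end{bmatrix}.
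\end{equation*}
These signals satisfy (\ref{dbl}) with $[\ub^\T,v^\T]^\T=\omega$, up to an additive Brownian motion that is independent of $w_0$. Denote its unknown covariance by $\Sigma$. For intervals $[t_s,t_s+T]$, $1\leq s\leq l$, define
\begin{equation}\label{data}
\begin{aligned}
d^s&=\E\big[e^{-\rho t}\xi\xi^\T\big]_{t=t_s}^{t=t_s+T},\quad
\iota^s=\int_{t_s}^{t_s+T}e^{-\rho t}\dd t,\\
[I_{\xi\xi}^s,\ I_{\xi\omega}^s]&=\E\int_{t_s}^{t_s+T}e^{-\rho t}\,\xi\,[\xi^\T,\ \omega^\T]\,\dd t .
\end{aligned}
\end{equation}

\begin{assume}\label{rank}
The triples $(I_{\xi\xi}^s,I_{\xi\omega}^s,\iota^s)$, $1\leq s\leq l$, span $\mathbb{S}^{2n}\times\mathbb{R}^{2n\times2m}\times\mathbb{R}$.
\end{assume}

This is an excitation condition of the type used in \cite{jiang2012,xu2025}, imposed on the joint signal. For a pair $(\bK,\bL)$, let $\Theta=[\bK^\T,\bL^\T]^\T$ and $\bQ_\Theta=\bQ+\bK^\T R\bK-\bL^\T R\bL$. Consider the linear equations
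\begin{equation}\label{reg}
\begin{aligned}
&\tr(Xd^s)-2\tr\big(H(I_{\xi\omega}^s+I_{\xi\xi}^s\Theta^\T)\big)-\gamma\iota^s\\
&\qquad=-\tr(\bQ_\Theta I_{\xi\xi}^s),\qquad1\leq s\leq l,
\end{aligned}
\end{equation}
in $X\in\mathbb{S}^{2n}$, $H=[H_1^\T,H_2^\T]^\T\in\mathbb{R}^{2m\times2n}$ and $\gamma\in\mathbb{R}$. They involve no coefficient of (\ref{sys}).

\begin{theorem}\label{thm:data}
Suppose that Assumption \ref{rank} holds and $(\bK,\bL)$ is stabilizing. Then (\ref{reg}) has a unique solution, and
\begin{equation*}
X=V(\bK,\bL),\quad\kappa(X)=R^{-1}H_1,\quad\lambda(X)=-R^{-1}H_2 .
\end{equation*}
Hence, under (A1), the data (\ref{data}) reproduce the whole iteration (\ref{inner})--(\ref{outer}) for every $\delta\in[0,1]$.
\end{theorem}

\begin{IEEEproof}
Let $\Lambda\in\mathbb{S}^{2n}$ be the matrix of the quadratic form in (\ref{eval}), and let $U=[\bB_1,\bB_2]^\T X-H$. By It\^o's formula, the left side of (\ref{reg}) minus its right side is
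\begin{equation*}
\begin{aligned}
&\tr\big((\Lambda+\Theta^\T U+U^\T\Theta)I_{\xi\xi}^s\big)+2\tr(UI_{\xi\omega}^s)\\
&\quad+(\tr(X\Sigma)-\gamma)\iota^s .
\end{aligned}
\end{equation*}
By Assumption \ref{rank}, this vanishes for all $s$ if and only if $U=0$, $\gamma=\tr(X\Sigma)$ and $\Lambda=0$. The last equation is (\ref{eval}). Lemma \ref{lem:mono} shows that every pair met by the iteration is stabilizing.
\end{IEEEproof}

\subsection{Overall design}
Algorithm \ref{alg} collects the steps.

\begin{algorithm}
\caption{Data-driven policy iteration for LQG games}\label{alg}
{\bf Input}: $K_1^0$ and $K_2^0$ as in (A1); a weight $\delta\in[0,1]$\;
\KwData{Moments (\ref{data}) satisfying Assumption \ref{rank}.}
$\bK\gets[K_2^0,\,0]$\;
\For{$k=0,1,\dots$}{
$\bL\gets\bK+[0,\,K_1^0]$\;
\Repeat{$X$ converges}{
Solve (\ref{reg}) for $(X,H,\gamma)$\;
$\bL\gets-R^{-1}H_2$\;
}
\lIf{$k=0$}{$K_1^*\gets$ second block of $\bL$}
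$\bK\gets R^{-1}H_1$\;
}
\KwResult{$K_1^*$, $\bK$, $\bL$ and $X$. Under (A2) with $\delta=0$, the policies (\ref{final}).}
\end{algorithm}

\begin{remark}\label{rem:finite}
Each $X^k$ can be approximated by a finite computation. Let $\mathcal O$ be the set of gains $\bK$ whose first block stabilizes (\ref{avg}) and for which (\ref{innerare}) has a solution $X$ with $(\bK,\lambda(X))$ stabilizing. The derivative of this equation in $X$ is an invertible Lyapunov operator. By the implicit function theorem, $\mathcal O$ is open and $X$ is continuous on it. Step 2 of the proof of Lemma \ref{lem:mono}, with $\hat X=X$, shows that the inner loop converges monotonically on $\mathcal O$. By Dini's theorem it converges locally uniformly. Since every $\bK^k$ lies in $\mathcal O$, stopping all inner loops after $j$ steps changes $X^k$ by an amount that vanishes as $j\to\infty$.

For fixed $k$ and large $j$, solve (\ref{reg}) by least squares. The output is then a rational function of (\ref{data}) that is smooth near the exact moments. Small Monte Carlo errors in the moments therefore produce errors of at most the same order in the output.
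\end{remark}

\section{Algorithm design without the solvability condition}\label{sec4}
Condition (A2) is hard to check before the model is known. When it fails, the game may have no equilibrium or a continuum of them. We now show that Algorithm \ref{alg} with $\delta>0$ covers these games too.

\begin{lemma}\label{lem:coer}
Under (A1), every $p\in\cT_a(\xb_0)$ satisfies
\begin{equation}\label{coer}
\|p\|\leq c\big(|\xb_0|+\|\xb\|+\sqrt{\cE(p)}\big).
\end{equation}
In particular, $\sigma\geq\delta/c$.
\end{lemma}

The proof is given in Appendix \ref{app:coer}. Define the least Nash error of the limiting game by
\begin{equation*}
\varepsilon^*=\inf\{\cE(p):p\in\cT_a(\xb_0)\}.
\end{equation*}

\begin{theorem}\label{thm:all}
Assume only (A1), and let $\delta\in(0,1]$. The iteration (\ref{inner})--(\ref{outer}) converges monotonically and quadratically to a matrix $X_\delta$, with
\begin{equation*}
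|X^k-X_\delta|\leq\frac c\delta\Big(1-\frac{\delta^6}c\Big)^k .
\end{equation*}
The pair $(\kappa(X_\delta),\lambda(X_\delta))$ is stabilizing. Start its loop from $\xb_0$ and $\xt_0=0$, let $p_\delta$ be the resulting $(\xb,\ub)$, and put $y_\delta=\xb_0^\T Y_\delta\xb_0$. Then:
\begin{enumerate}
\item[1)] $\varepsilon^*\leq\cE(p_\delta)\leq y_\delta$, and $y_\delta\downarrow\varepsilon^*$ as $\delta\downarrow0$;
\item[2)] a mean field equilibrium starting at $\xb_0$ exists if and only if $y_\delta/\delta$ stays bounded as $\delta\downarrow0$;
\item[3)] in that case, $\cE(p_\delta)=o(\delta)$, and $p_\delta$ converges in norm to the unique equilibrium with the smallest $\|\xb\|$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:all}.

\begin{remark}
By Proposition \ref{prop:nash}, the policies (\ref{policy}) with $p=p_\delta$ and $K=K_2^0$ have Nash error at most $y_\delta+O(N^{-1/2})$. Under Assumption \ref{rank}, the bound $y_\delta$ and the limiting gains are obtained from data. If $A_0=G_0=0$, the trajectory $p_\delta$ can also be measured: apply $\omega=-\Theta\xi$ with the limiting gains, and take the expectations of $x_{(N)}$ and $u_{(N)}$. With common noise, $p_\delta$ is generated by (\ref{dbl}) along the realized $w_0$, and we claim a model-free computation only for the gains and $X_\delta$. The policies (\ref{final}) need no such trajectory.
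\end{remark}

\section{Numerical Examples}\label{sec5}
In both examples, $A=\frac\rho2I$, $B=Q=R=I$ and $A_0=G_0=0$, so $P_{11}^*=I$. The values below come from the model equations. Trajectories are written after multiplication by $e^{-\rho t/2}$.

\subsection{Numerical Example I}
Let $n=m=2$, $G=0$ and $\Gamma=\left[\begin{smallmatrix}4&4\\-4&4\end{smallmatrix}\right]$. Identify $\left[\begin{smallmatrix}\alpha&-\beta\\\beta&\alpha\end{smallmatrix}\right]$ with $\alpha+\beta\ii$, so that transposition becomes conjugation. Equation (\ref{are2}) reads $P_{12}^2=C=-3+4\ii$, and (A2) holds with $P_{12}^*=1+2\ii$. Three natural iterations fail on this game.

First, the best response $x$ to $\xb$ solves $x-\ddot x=\Gamma\xb$ with $x(0)$ fixed. On the half-line, the inverse of $1-\dd^2/\dd t^2$ with a Dirichlet condition has spectrum $[0,1]$. Best response iteration with any relaxation weight $\theta\in(0,1]$ therefore has spectral radius at least $|1+\theta(3-4\ii)|>1$.

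Second, the iteration that \cite{xu2025} proposes for scalar couplings would read $K\mapsto(|K|^2+C)/(2\,\mathrm{Re}K)$. Its derivative at $1+2\ii$ is multiplication by $-2\ii$, so the solution is an unstable fixed point.

Third, Newton's method $K\mapsto(K+C/K)/2$, started at the stabilizing gain $1-\ii$, converges to the destabilizing root $-1-2\ii$. Indeed, the ratio $(1-\ii)/(1+2\ii)$ has negative real part.

For our iteration with $\delta=0$ and $\bK^k=[K,M]$, equation (\ref{innerare}) becomes
\begin{equation*}
\begin{aligned}
&2Y\,\mathrm{Re}K=|K-P|^2,\qquad2\,\mathrm{Re}(PM)+|W-M|^2=1,\\
&PK-Y\overline M-(W-\overline M)(K-P)=C,
\end{aligned}
\end{equation*}
with $Y$ and $W$ real. The next gain is $[\,Y+P,\ W-\overline P\,]$. Table \ref{tab} lists the iterates from $K_2^0=1$. By Theorem \ref{thm:main}, every other stabilizing gain, including $1-\ii$, leads to the same limit.

\begin{table}[!htb]
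\centering
\caption{Outer iterates in Example I.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$&$K_2^k$&$Y^k$&$P^k$&$W^k$\\\hline
$0$&$1$&$4$&$-1+2\ii$&$1$\\
$1$&$3+2\ii$&$0.77$&$0.88+1.71\ii$&$2.59$\\
$2$&$1.64+1.71\ii$&$0.15$&$0.95+1.88\ii$&$2.84$\\
$3$&$1.11+1.88\ii$&$0.01$&$0.99+1.99\ii$&$2.98$\\\hline
$\infty$&$1+2\ii$&$0$&$1+2\ii$&$3$\\\hline
\end{tabular}
\end{table}

\subsection{Numerical Example II}
Let $n=m=1$ and $G=\Gamma=3$. The roots of (\ref{are2}) are $1$ and $2$, and neither stabilizes (\ref{avg}). Consider the deviation $\xt(t)=4\xb_0(e^{-t}-e^{-2t})$. It has $\mu(q)=4\xb_0^2$, and integration by parts gives $b(q,p)=-4\xb_0^2$ for every $p\in\cT_a(\xb_0)$. Hence $\cE(p)\geq4\xb_0^2$, and there is no equilibrium unless $\xb_0=0$.

The matrix $X$ with $Y=4$ and $P=W=1$ solves $\cR(X)=0$ for $\delta=0$, and $\kappa(X)=[5,\,0]$. By (\ref{square}) and (\ref{ito}), the policy $\ub=-5\xb$ attains the lower bound. Thus $\varepsilon^*=4\xb_0^2$, and Theorem \ref{thm:all} shows that the algorithm recovers this value through $Y_\delta\downarrow4$.

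\section{Conclusion}\label{sec6}
An LQG mean field game can be solved as a zero-sum game on its average and error systems. The deviator can always copy the population, which keeps every iterate stabilizing. The payoff is convex in the population's trajectory, which bounds the values from below. Under (A1) and (A2), these two facts give Kleinman's guarantees for arbitrary couplings and multiplicative common noise. Under (A1) alone, the regularized iteration finds the least Nash error, and an equilibrium if there is one. We have not optimized the exponent in the global rate. Input-dependent noise and nonlinear games, where the payoff need not be convex, are not treated here.

\appendix
\subsection{Proof of Proposition \ref{prop:nash}}\label{app:nash}
Here constants are independent of $N$ and of the deviation. By symmetry, let agent $1$ add a process $e$ to its input (\ref{policy}). The variables $\eta=x_{(N)}-\xb$ and $z=x_1-x_{(N)}$ satisfy
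\begin{align*}
\dd\eta={}&\big((\bar A-BK)\eta+\tfrac1NBe\big)\dd t+\bar A_0\eta\,\dd w_0+D\dd w_{(N)},\\
\dd z={}&\big((A-BK_1^*)z+(1-\tfrac1N)Be\big)\dd t\\
&+A_0z\,\dd w_0+D\dd(w_1-w_{(N)}).
\end{align*}
The other differences $x_i-x_{(N)}$ obey the same stable loop as $z$, forced by $-Be/N$ and noise. By (\ref{stab}), the deviation is admissible exactly when $\|e\|<\infty$, and $\|\eta\|\leq c(N^{-1/2}+\|e\|/N)$.

Let $z^\circ$ be the solution for $e=0$. Put $\xt=z-z^\circ$ and $\ut=-K_1^*\xt+(1-\frac1N)e$. Then $q=(\xt,\ut)$ solves (\ref{err}) from zero, and $\|e\|\leq c\|q\|$. Define
\begin{equation*}
J^\circ(q)=\|z^\circ+\xt+(I-\Gamma)\xb\|_Q^2+\|\ub-K_1^*z^\circ+\ut\|_R^2 .
\end{equation*}
The two arguments differ from those of $J_1$ by $(I-\Gamma)\eta$ and $e/N-K\eta$. Therefore
\begin{equation}\label{close}
\big|\sqrt{J_1}-\sqrt{J^\circ(q)}\big|\leq c\,(N^{-1/2}+\|q\|/N).
\end{equation}

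It\^o's formula for $e^{-\rho t}\xt^\T P_{11}^*z^\circ$ and (\ref{are1}) give $\langle\xt,Qz^\circ\rangle=\langle\ut,RK_1^*z^\circ\rangle$. Hence
\begin{equation*}
J^\circ(0)-J^\circ(q)=-2b(q,p)-\mu(q).
\end{equation*}
The conditional mean of $q$ given $w_0$ lies in $\cT_e(0)$. It has the same value of $b(\cdot,p)$ and no larger value of $\mu$. Thus $J^\circ(q)\geq J^\circ(0)-\cE(p)$, with equality at the maximizer in (\ref{expl}). That maximizer is produced by an admissible $e$, so (\ref{close}) shows that the Nash error is at least $\cE(p)-cN^{-1/2}$.

For the upper bound, note that $J^\circ(0)\leq c$ and that the proof of (\ref{obs}) is valid in the larger filtration. Hence $\|q\|\leq c(1+\sqrt{J^\circ(q)})$, and (\ref{close}) gives
\begin{equation*}
\sqrt{J_1}\geq(1-c/N)\sqrt{J^\circ(q)}-cN^{-1/2}.
\end{equation*}
For large $N$, every deviation therefore costs at least $J^\circ(0)-\cE(p)-cN^{-1/2}$, while conforming costs at most $J^\circ(0)+cN^{-1/2}$. The remaining values of $N$ are covered by enlarging $c$.

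\subsection{Proof of Lemma \ref{lem:coer}}\label{app:coer}
First let $\xb_0=0$. We correct $p$ to a solution of the error system. Let $z(0)=0$ and
\begin{equation*}
\dd z=\big((A-BK_1^0)z+G\xb\big)\dd t+(A_0z+G_0\xb)\dd w_0 .
\end{equation*}
By (\ref{stab}), $\|z\|\leq c\|\xb\|$. Subtracting this equation from (\ref{avg}) shows that $q=(\xb-z,\ \ub+K_1^0z)$ belongs to $\cT_e(0)$, and $\|q\|\leq c\|p\|$. Hence
\begin{equation*}
\|\ub\|_R^2-c\|\xb\|\,\|p\|\leq b(q,p)\leq c\sqrt{\cE(p)}\,\|p\| .
\end{equation*}
Since $\|p\|^2=\|\xb\|^2+\|\ub\|^2$, this proves (\ref{coer}) for $\xb_0=0$. It also gives $\delta\|p\|^2\leq c(\delta\|\xb\|^2+\cE(p))$, because $\delta\leq1$. Thus $\sigma\geq\delta/c$.

For general $\xb_0$, subtract from $p$ the trajectory generated by $K_2^0$, which has norm at most $c|\xb_0|$. Then use that $\sqrt{\cE}$ is a seminorm bounded by $c\|\cdot\|$.

\subsection{Proof of Theorem \ref{thm:all}}\label{app:all}
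The statements about the iteration follow from Lemmas \ref{lem:mono}, \ref{lem:conv} and \ref{lem:coer}. For $\xt_0=0$ we have $\max_q\Psi(p,q)=\cE(p)+\delta\|\xb\|^2$. The saddle point property therefore gives
\begin{equation}\label{tik}
\begin{aligned}
y_\delta&=\cE(p_\delta)+\delta\|\xb_\delta\|^2\\
&=\min_{p\in\cT_a(\xb_0)}\{\cE(p)+\delta\|\xb\|^2\}.
\end{aligned}
\end{equation}
The rest follows the usual argument for Tikhonov regularization \cite{engl1996}. By (\ref{tik}), $y_\delta$ is nondecreasing in $\delta$, and $\lim_{\delta\downarrow0}y_\delta\leq\cE(p)$ for every $p$. This proves 1).

If $p'$ is an equilibrium, then (\ref{tik}) gives
\begin{equation}\label{chain}
\|\xb_\delta\|^2\leq y_\delta/\delta\leq\|\xb'\|^2 .
\end{equation}
Conversely, suppose that $y_\delta/\delta$ is bounded. Then $\|\xb_\delta\|$ is bounded and $\cE(p_\delta)\to0$. By (\ref{coer}), $p_\delta$ is bounded, so it has a weak limit point $p^\dagger\in\cT_a(\xb_0)$ as $\delta\downarrow0$. Since $\cE$ is convex and continuous, $\cE(p^\dagger)=0$. This proves 2).

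By (\ref{chain}), every such limit point minimizes $\|\xb\|$ among equilibria. The equilibria form a convex set, so the minimizing $\xb$ is unique. Applying (\ref{coer}) to the difference of two equilibria shows that $\xb$ determines $\ub$. Thus $p^\dagger$ is unique, and $p_\delta$ converges weakly to it.

Now (\ref{chain}) with $p'=p^\dagger$ shows that $\|\xb_\delta\|^2$ and $y_\delta/\delta$ both tend to $\|\xb^\dagger\|^2$. Hence $\xb_\delta\to\xb^\dagger$ in norm, and $\cE(p_\delta)/\delta\to0$ by (\ref{tik}). Finally, $\cE(p_\delta-p^\dagger)=\cE(p_\delta)$, so (\ref{coer}) gives $\|p_\delta-p^\dagger\|\to0$. This proves 3).

\end{document}
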